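# Globally Optimal Training of Probabilistic Topic Models with Local Spiking Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic models such as probabilistic latent semantic indexing (pLSI) and latent Dirichlet allocation (LDA) can be trained by a spiking neural network (SNN) in which each synapse sees only its own weight and a few spikes. The convergence theorem of Xiao, Chen, and Zhu (2018) for this network concerns local maxima of the training objective. This paper gives a local, event-driven, streaming rule that reaches the *global* maximum. The rule runs their synaptic dynamics for a random time and adds two kinds of spontaneous spikes. With step sizes of order $1/\log_2 t$, the probability of being $\delta$-suboptimal at step $t$ is at most $t^{-\delta/3}$ times a power of $\log t$. The bound is uniform over data distributions and normalized initializations, and the base 2 is the smallest that works for every corpus. After a switch to Robbins–Monro step sizes, the parameters converge to a single global maximizer with probability arbitrarily close to one. The results also allow a Dirichlet prior on the topics.

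## 1 Introduction

pLSI (Hofmann 1999) and LDA (Blei, Ng, and Jordan 2003) describe each document as a mixture of topics. Training them on neuromorphic hardware restricts the choice of algorithm. Synapses can exchange spikes but not weights, and there may be no room to store the corpus.

Xiao, Chen, and Zhu (2018) met these restrictions with SpikeLDA, which extends the learning rule of Nessler et al. (2013). Their main theorem identifies the stable limits of its mean-limit ordinary differential equation (ODE) with the local maxima of the maximum-a-posteriori (MAP) objective. It asserts the same for the stochastic rule. The theorem has no rate and allows no prior on the topics.

To our knowledge, no global guarantee has since been published under these restrictions. Results for online and incremental EM concern stationary points (Cappé and Moulines 2009; Karimi et al. 2019). The rates of Dexheimer, Gaudlitz, and Schmidt-Hieber (2025) for spike-timing plasticity concern a neuron that selects its strongest input. Recovery algorithms such as that of Arora, Ge, and Moitra (2012) need structural assumptions and nonlocal computation.

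Simulated annealing is the classical route to a global optimum (Hajek 1988; Holley, Kusuoka, and Stroock 1989). Its gradient versions inject Gaussian noise and use a cooling constant that depends on the objective (Gelfand and Mitter 1991; Wang and Zhu 2026). Kappel et al. (2015) brought such diffusions to spiking networks, with an approximate online rule.

In this paper, we anneal through the step size of the spiking rule itself. We obtain three results.

1. One fixed schedule reaches the global optimum on every corpus, with a finite-time bound (Theorem 3.5).
2. Every target value has a sharp threshold among logarithmic schedules. Ours is the fastest of these that always succeeds (Theorem 3.6).
3. Robbins–Monro step sizes can give convergence of the whole sequence to one global maximizer, with high probability (Theorem 3.7).

The results cover all three objectives treated by the online algorithms of Xiao, Chen, and Zhu, as well as smoothed LDA. They concern a modified rule. Section 4 shows that the original rule can miss even the local maxima. All proofs are in the appendix.

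## 2 Preliminary of Topic Models

### 2.1 Learning problems

There are $D$ documents, $V\ge2$ words and $K\ge2$ topics. Topic $z$ has word distribution $\phi_z$. Document $d$ has topic proportions $\theta_d$ and length $N_d$, and $N=\sum_dN_d$. Tokens $(w,d)$ arrive independently from an arbitrary unknown distribution $\pi$. Write $p(w|d)=\sum_z\theta_{dz}\phi_{zw}$.

**MAP.** For Dirichlet parameters $\lambda_z\ge1$ and $\varphi_w\ge1$, the objective is

$$
F(\Phi,\Theta)=\mathbb E_{\pi}\Big[\log p(w|d)+\sum_z\frac{\lambda_z-1}{N_d}\log\theta_{dz}\Big]+\sum_{z,w}\frac{\varphi_w-1}{N}\log\phi_{zw}.\tag{1}
$$

Terms with coefficient zero are omitted. The SpikeLDA problem is the case $\varphi\equiv1$, and pLSI is the case $\lambda\equiv\varphi\equiv1$. Put $\kappa=\sum_z(\lambda_z-1)$.

**Semi-collapsed likelihood.** Let $\mathbf w_d$ be the words of document $d$, and let $N_{\max}=\max_dN_d$. Integrating out $\theta_d$, for any positive $\lambda$, gives the objective

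$$
F(\Phi)=\frac1{N_{\max}}\,\mathbb E_{\pi(d)}\log p(\mathbf w_d\mid\Phi,\lambda).\tag{2}
$$

### 2.2 The SpikeLDA rule

SpikeLDA encodes $\phi_{zw}\propto\exp M^\alpha_{zw}$ and $\theta_{dz}\propto\exp M^\beta_{zd}$. For a token $(w,d)$, it draws a topic $z$ with probability proportional to $\exp(M^\alpha_{zw}+M^\beta_{zd})$. It then updates, for all $w'$ and $z'$,

$$
\begin{aligned}
M^\alpha_{zw'}&\leftarrow M^\alpha_{zw'}+\eta_t\big[\mathbb I(w'=w)e^{-M^\alpha_{zw'}}-1\big],\\
M^\beta_{z'd}&\leftarrow M^\beta_{z'd}+\eta_t\Big[\Big(\mathbb I(z'=z)+\frac{\lambda_{z'}-1}{N_d}\Big)e^{-M^\beta_{z'd}}-\frac1\kappa-\frac1{N_d}\Big].
\end{aligned}\tag{3}
$$

The step sizes obey the Robbins–Monro conditions $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

## 3 The SNN Algorithm

### 3.1 Network architecture

We keep the word, document and topic layers of SpikeLDA. A *block* is either the $V$ word synapses of one topic neuron or the $K$ synapses of one document neuron. Problem (2) has topic blocks only.

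Let $\mathcal B$ be the set of blocks. Block $b$ has $I_b\ge2$ synapses with weights $M_{bi}$, and $\ell=\sum_bI_b$ is the total number of synapses. Set $x_{bi}=\exp M_{bi}$. Each vector $x_b$ starts normalized and stays normalized, so it equals some $\phi_z$ or $\theta_d$.

The state $x$ therefore lies in a product $\mathcal X$ of open simplices, with closure $\bar{\mathcal X}$. We write $dx$ for Lebesgue measure in the first $I_b-1$ coordinates of each block.

### 3.2 Activation method

Two races between Poisson clocks are used. Each returns the index of the first spike.

- $\mathrm{Infer}(w,d)$ is the race of SpikeLDA, with rates $\theta_{dz}\phi_{zw}$. It returns $z$ with the posterior probability $p(z|w,d)$.
- $\mathrm{Recall}(b)$ is a race among the synapses of block $b$, with rates $\exp M_{bi}$. It returns $i$ with probability $x_{bi}$.

For a document block, Recall is Infer with a silent word layer. For a topic block, it runs from the topic neuron back to the word layer, like the reconstruction phase of Neftci et al. (2014). SpikeLDA does not need this backward use of a synapse.

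### 3.3 Online learning SNN: global optimization

#### Admissible learning problems

The analysis uses two properties of the objective. Partial derivatives are taken in the positive orthant.

**Definition 3.1.** A problem is *admissible* if the following hold.

1. $F=\sum_jc_j\log P_j$ is a finite sum with $c_j>0$. Each $P_j$ is a nonzero homogeneous polynomial of degree $k_j\ge1$ with nonnegative coefficients, and $\sum_jc_j(k_j-1)\le1$.
2. Put $g_{bi}=x_{bi}\,\partial F/\partial x_{bi}$. Each block has a constant $m_b>0$ and a randomized routine $\mathrm{Teach}(b)$. The routine returns $i$ with probability $g_{bi}(x)/m_b$ and is silent otherwise.

We write $\bar g_b=\sum_ig_{bi}$, $F^*=\max_{\bar{\mathcal X}}F$ and $L=\ell+\sum_bm_b$.

**Lemma 3.2.** (Proof in Appendix A.1) *Problems (1) and (2) are admissible with the following routines.*

- *Problem (1), topic block $k$. Let $m_k=1+\sum_w(\varphi_w-1)/N$. Return each word $w$ with probability $(\varphi_w-1)/(Nm_k)$. With the remaining probability $1/m_k$, draw a token $(w,d)$ and return $w$ if $\mathrm{Infer}(w,d)=k$.*
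- *Problem (1), document block $d$. Let $m_d=1+\kappa/N_d$. Draw a token $(w,d')$ and stay silent if $d'\ne d$. Otherwise return each topic $z$ with probability $(\lambda_z-1)/(N_dm_d)$, and return $\mathrm{Infer}(w,d)$ with the remaining probability $1/m_d$.*
- *Problem (2), topic block $k$. Let $m_k=1$. Draw a document $d$, assignments $\mathbf z_d\sim p(\cdot\mid\mathbf w_d,\Phi,\lambda)$, and a uniform $j\in\{1,\dots,N_{\max}\}$. Return $w_{dj}$ if $j\le N_d$ and $z_{dj}=k$.*

The last routine assumes an exact posterior draw, as does the analysis of semi-SpikeLDA by Xiao, Chen, and Zhu. Problem (1) needs no such assumption. If its Dirichlet parameters are at most 2, then $L\le3K(V+D)$.

#### Barriers of the objective

The *drop* of a continuous path $\gamma$ in $\bar{\mathcal X}$ is $F(\gamma(0))-\min_sF(\gamma(s))$. For a target value $v\le F^*$, define

$$
\Gamma(v)=\sup_{x:\,F(x)>-\infty}\ \inf\{\text{drop of }\gamma:\ \gamma\text{ joins }x\text{ to }\{F\ge v\}\}.
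$$

Thus $\Gamma(F^*)$ is the analogue of the critical depth of Hajek (1988). The next lemma shows that it never exceeds one bit per token, whatever the corpus and the number of topics. Write $\mathrm{Ent}(s)=-s\log s-(1-s)\log(1-s)$.

**Lemma 3.3.** (Proof in Appendix A.2) *For an admissible problem, $x,y\in\bar{\mathcal X}$ and $0<s<1$,*

$$
F((1-s)x+sy)\ge(1-s)F(x)+sF(y)-\mathrm{Ent}(s).
$$

*If $F(x)>-\infty$, the segment from $x$ to a global maximizer has drop at most $\log(1+e^{F(x)-F^*})$. In particular, $\Gamma(v)\le\log(1+e^{v-F^*})\le\log2$.*

#### Optimization method

> **Algorithm 1: Annealed SpikeLDA**
>
> **Require:** inverse temperatures $n_t>0$ and any $x(1)\in\mathcal X$, for example uniform weights.
>
> For $t=1,2,\dots$, obtain $x(t+1)$ from $x(t)$ as follows.
>
> 1. Choose a block $b$ uniformly, and set $R_b=n_tm_b+I_b$.
> 2. With probability $I_b/R_b$, choose $i$ uniformly in the block. This is a *background spike*.
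> 3. Otherwise let $i=\mathrm{Teach}(b)$. If Teach is silent, let $i=\mathrm{Recall}(b)$.
> 4. Draw an exponential step size $\eta$ with mean $1/R_b$. For every synapse $j$ of the block, set
> $$M_{bj}\leftarrow\log\big[e^{-\eta}e^{M_{bj}}+(1-e^{-\eta})\,\mathbb I(j=i)\big].$$

Step 4 solves $\dot M_{bj}=\mathbb I(j=i)e^{-M_{bj}}-1$ for time $\eta$. The first line of (3) is an Euler step for the same equation.

Let $\mathsf P_n$ denote the transition kernel when $n_t=n$. Given the block, index $i$ is chosen with probability

$$
r_{bi}(x)=\frac{1+ng_{bi}+n(m_b-\bar g_b)x_{bi}}{R_b}.\tag{4}
$$

Since $\mathbb E(1-e^{-\eta})=1/(R_b+1)$, the mean increment is

$$
\mathbb E\,\Delta x_{bi}=\frac{n(g_{bi}-\bar g_bx_{bi})+1-I_bx_{bi}}{|\mathcal B|R_b(R_b+1)}=\frac{g_{bi}-\bar g_bx_{bi}}{|\mathcal B|m_b^2\,n}+O(n^{-2}).\tag{5}
$$

Up to a constant speed for each block, the mean-limit ODE is that of SpikeLDA on its normalization manifold. The improvement comes from the fluctuations.

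**Lemma 3.4.** (Proof in Appendix A.3) *For every $n>0$, the measure $e^{nF(x)}dx$ is invariant under $\mathsf P_n$.*

In related work, moves of this form appear in the stick-breaking construction of Sethuraman (1994). McKinlay and Borovkov (2016) found their stationary law on an interval, and Nguyen and Volkov (2017) found it on a simplex with affine choice probabilities. Our proof follows the vertex-by-vertex calculation of the latter. The choice of exponential step sizes was suggested by burst models of gene expression (Friedman, Cai, and Xie 2006).

We can now state the main result.

**Theorem 3.5 (global optimality).** (Proof in Appendix A.5) *There is an absolute constant $C$ with the following property. Run Algorithm 1 on any admissible problem, from any $x(1)\in\mathcal X$, with $n_t=\lceil\log_2(t+1)\rceil$. Then for all $t\ge1$ and $0<\delta\le1$,*

$$
\Pr\big[F(x(t))\le F^*-\delta\big]\le n_t^{\,CL}\;t^{-\delta/3}.
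$$

*In particular, $F(x(t))\to F^*$ in probability. Almost surely, $F^*-F(x(2^k))=O(L\log k/k)$, and $x(2^k)$ converges to the set of global maximizers.*

The theorem needs no identifiability or correct specification. The maximizers may be non-isolated or lie on the boundary.

The proof has three steps. Background spikes mix the state on a small scale at a cost polynomial in $n$. Lemma 3.4 then shows that a barrier of height $H$ is crossed in about $e^{nH}$ steps. Finally, Lemma 3.3 gives $H<\log2$ at suboptimal points, and the schedule holds each value $n$ for $2^{n-1}$ steps. The comparison along paths adapts the method of Holley, Kusuoka, and Stroock (1989), and does not use reversibility.

The next theorem determines how fast the step size may fall.

**Theorem 3.6 (sharp threshold).** (Proof in Appendix A.6) *Consider an admissible problem and any $x(1)\in\mathcal X$. Let $n_t=\lceil\log_A(t+1)\rceil$ with $A>1$, and let $v\le F^*$.*

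*(a) If $\log A>\Gamma(v)$, then $\Pr[F(x(t))\le v-\delta]\le t^{-\delta/(2\log A)+o(1)}$ for each $0<\delta\le1$.*

*(b) If $\log A<\Gamma(v)$, then $\limsup_tF(x(t))<v$ with positive probability.*

*(c) $F(x(t))\to F^*$ in probability on every instance of (1) if and only if $A\ge2$.*

For $1<A<2$, part (a) and Lemma 3.3 still bound the limiting loss, in probability, by $\log\frac1{A-1}$ per token.

The last theorem returns to the step-size conditions of Xiao, Chen, and Zhu.

**Theorem 3.7 (convergence of the whole sequence).** (Proof in Appendix A.7) *Fix an admissible problem and $\rho\in(2/3,1)$. Let $n_t=\lceil\log_2(t+1)\rceil$ for $t<T$ and $n_t=t^\rho$ for $t\ge T$, so that the mean step sizes satisfy the Robbins–Monro conditions. There are $C',\sigma>0$, independent of $T$ and $x(1)$, and an event $\Omega_T$ of probability at least $1-C'T^{-\sigma}$, on which $x(t)$ converges to a single global maximizer. Moreover,*

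$$
\mathbb E\big[(F^*-F(x(t)))\,\mathbb I(\Omega_T)\big]=o(t^{-(1-\rho)}).
$$

The proof combines Theorem 3.5 with a Łojasiewicz argument of the kind used for stochastic gradient descent by Tadić (2015) and by Dereich and Kassing (2021).

#### Remark 1: Locality

A synapse uses its own weight, the bit $\mathbb I(j=i)$, and the duration $\eta$. This duration is the waiting time for one spike of a Poisson neuron with rate $R_b$. A start spike and a stop spike therefore convey it to the whole block. The algorithm never transmits a weight or evaluates $F$. For problem (1), it stores no past token, topic assignment or parameter value.

#### Remark 2: Scalability

For problem (1), a step reads at most one token and changes $V$ or $K$ weights. Theorem 3.5 becomes informative when $\log t$ is of order $(L/\delta)\log(L/\delta)$, so it is not a polynomial-time guarantee. Exact maximization is hard in general. Deciding whether pLSI can fit $\pi$ perfectly is exact nonnegative matrix factorization, which is NP-hard (Vavasis 2009).

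## 4 Examples

The first example shows that the constant in Lemma 3.3 is optimal.

**Proposition 4.1.** (Proof in Appendix A.8) *Let $K=V=D=2$, $\lambda=(2,1)$ and $\varphi\equiv1$. Let document $d$ consist of $N_d$ copies of word $d$, with $N_1=N_2+1$, and let $\pi$ be the empirical distribution. Then $\Gamma(F^*)\to\log2$ as $N\to\infty$.*

The second example shows that the stochastic part of the SpikeLDA theorem cannot be read as almost sure convergence to local maxima. A synapse can decay so quickly that it is never reinforced. Lamberton, Pagès, and Tarrès (2004) studied this mechanism for the two-armed bandit algorithm.

**Proposition 4.2.** (Proof in Appendix A.8) *Let $K=V=2$, $\lambda=(2,2)$ and $\varphi\equiv1$, and let the corpus be the single document $(1,1,2)$. Run (3) with $\eta_t=t^{-\rho}$, where $1/2<\rho<1$. From every initialization, with positive probability, no limit point of the normalized parameters is a local maximizer of (1).*

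## 5 Conclusions and Future Work

A local spiking rule can train pLSI, LDA and smoothed LDA to global optimality from a stream, under one schedule for all corpora. We have not simulated the rule or measured it on hardware. It remains to find conditions on the corpus that give polynomial training time, and to treat problem (2) with finitely many Gibbs sweeps in place of an exact posterior draw.

## References

- Arora, S.; Ge, R.; and Moitra, A. 2012. Learning topic models: going beyond SVD. *FOCS*.
- Blei, D.; Ng, A.; and Jordan, M. 2003. Latent Dirichlet allocation. *JMLR* 3.
- Cappé, O., and Moulines, E. 2009. On-line expectation–maximization algorithm for latent data models. *JRSS B* 71.
- Dereich, S., and Kassing, S. 2021. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.
- Dexheimer, N.; Gaudlitz, S.; and Schmidt-Hieber, J. 2025. Spike-timing-dependent Hebbian learning as noisy gradient descent. arXiv:2505.10272.
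- Friedman, N.; Cai, L.; and Xie, X. S. 2006. Linking stochastic dynamics to population distribution: an analytical framework of gene expression. *Phys. Rev. Lett.* 97.
- Gelfand, S., and Mitter, S. 1991. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29.
- Hajek, B. 1988. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13.
- Hofmann, T. 1999. Probabilistic latent semantic indexing. *SIGIR*.
- Holley, R.; Kusuoka, S.; and Stroock, D. 1989. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83.
- Kappel, D.; Habenschuss, S.; Legenstein, R.; and Maass, W. 2015. Synaptic sampling: a Bayesian approach to neural network plasticity and rewiring. *NIPS*.
- Karimi, B.; Wai, H.-T.; Moulines, E.; and Lavielle, M. 2019. On the global convergence of (fast) incremental expectation maximization methods. arXiv:1910.12521.
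- Lamberton, D.; Pagès, G.; and Tarrès, P. 2004. When can the two-armed bandit algorithm be trusted? *Ann. Appl. Probab.* 14.
- Łojasiewicz, S. 1963. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS.
- McKinlay, S., and Borovkov, K. 2016. On explicit form of the stationary distributions for a class of bounded Markov chains. *J. Appl. Probab.* 53.
- Neftci, E.; Das, S.; Pedroni, B.; Kreutz-Delgado, K.; and Cauwenberghs, G. 2014. Event-driven contrastive divergence for spiking neuromorphic systems. *Front. Neurosci.* 7.
- Nessler, B.; Pfeiffer, M.; Buesing, L.; and Maass, W. 2013. Bayesian computation emerges in generic cortical microcircuits through spike-timing-dependent plasticity. *PLoS Comput. Biol.* 9.
- Nguyen, T.-M., and Volkov, S. 2017. On a class of random walks in simplexes. arXiv:1709.00174.
- Sethuraman, J. 1994. A constructive definition of Dirichlet priors. *Statist. Sinica* 4.
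- Tadić, V. 2015. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125.
- Vavasis, S. 2009. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.* 20.
- Wang, Y., and Zhu, L. 2026. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.
- Xiao, Z.; Chen, J.; and Zhu, J. 2018. Towards training probabilistic topic models on neuromorphic multi-chip systems. *AAAI*. arXiv:1804.03578.

## Appendix A: Proofs of the Theoretical Results

Distances and path lengths are measured in the supremum norm. The function $e^F$ is continuous on $\bar{\mathcal X}$ and positive on $\mathcal X$. Fix a global maximizer $x^*$.

Euler's identity gives $\sum_jc_jk_j=\sum_b\bar g_b\le\sum_bm_b\le L$. Since the $P_j$ have nonnegative coefficients, for $0<c\le1$ we have

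$$
y\ge cx\ \text{ coordinatewise}\quad\Longrightarrow\quad F(y)\ge F(x)+L\log c.\tag{6}
$$

### A.1 Proof of Lemma 3.2

In (1), the polynomials $p(w|d)$ have degree 2 and total weight 1. The prior terms have degree 1. Hence $\sum_jc_j(k_j-1)=1$. For topic and document blocks respectively, differentiation gives

$$
g_{kw}=\sum_d\pi(w,d)p(k|w,d)+\frac{\varphi_w-1}{N},\qquad
g_{dz}=\sum_w\pi(w,d)p(z|w,d)+\pi(d)\frac{\lambda_z-1}{N_d}.
$$

Dividing by $m_k$ and $m_d$ gives the output probabilities of the first two routines.

In (2), the polynomial $p(\mathbf w_d\mid\Phi,\lambda)=\sum_{\mathbf z_d}p(\mathbf z_d\mid\lambda)\prod_j\phi_{z_{dj}w_{dj}}$ is homogeneous of degree $N_d$ and has weight $\pi(d)/N_{\max}$. This gives the first condition. Also,

$$
g_{kw}=\frac1{N_{\max}}\,\mathbb E_{\pi(d)}\,\mathbb E\big[\#\{j:z_{dj}=k,\ w_{dj}=w\}\mid\mathbf w_d\big],
$$

which is the output probability of the third routine. ∎

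### A.2 Proof of Lemma 3.3

Let $P=P_j$ and $k=k_j$. Expanding each monomial and discarding the nonnegative mixed terms gives

$$
P((1-s)x+sy)\ge(1-s)\big[(1-s)^{k-1}P(x)\big]+s\big[s^{k-1}P(y)\big].
$$

By concavity, the logarithm of the right side is at least

$$
(1-s)\log P(x)+s\log P(y)-(k-1)\mathrm{Ent}(s).
$$

Summing with weights $c_j$ proves the first claim.

Take $y=x^*$ and $a=F^*-F(x)$. The drop of the segment is at most $\max_s[\mathrm{Ent}(s)-sa]=\log(1+e^{-a})$. The bound on $\Gamma(v)$ follows, because the constant path suffices when $F(x)\ge v$. ∎

### A.3 Proof of Lemma 3.4

The block is chosen independently of the state. We may therefore fix it, freeze the other blocks, and omit the index $b$.

For given $i$ and $\eta$, the update contracts the simplex toward the vertex $\mathbf e_i$ by the factor $e^{-\eta}$. The preimage of an interior point $y$ is

$$
\xi(\eta)=\mathbf e_i+e^\eta(y-\mathbf e_i).
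$$

The inverse map has Jacobian $e^{(I-1)\eta}$, and the preimage is interior exactly when $\eta<\eta^*=-\log(1-y_i)$. Since $R-I=nm$, index $i$ contributes the following density at $y$:

$$
\int_0^{\eta^*}R\,r_i(\xi(\eta))\,e^{nF(\xi(\eta))-(nm+1)\eta}\,d\eta.\tag{7}
$$

Put $\Psi(\eta)=\xi_i(\eta)\,e^{nF(\xi(\eta))-(nm+1)\eta}$. We have $\xi'=\xi-\mathbf e_i$, so $\frac d{d\eta}F(\xi)=\bar g-g_i/\xi_i$. Hence

$$
\Psi'=\big[\xi_i-1+n(\bar g\xi_i-g_i)-(nm+1)\xi_i\big]\,e^{nF(\xi)-(nm+1)\eta}.
$$

By (4), the bracket equals $-Rr_i(\xi)$. As $\eta\to\eta^*$, we have $\xi_i\to0$ while $F\le F^*$, so $\Psi\to0$. Thus (7) equals $\Psi(0)=y_ie^{nF(y)}$. Summing over $i$ gives $e^{nF(y)}$. ∎

### A.4 Estimates at a constant temperature

In this subsection $n\ge L$ is an integer, and the constants in $n^{O(L)}$ are absolute. We use

$$
n\ge\ell\ge2,\qquad|\mathcal B|\le n,\qquad\sum_bR_b\le nL\le n^2,\qquad n^{-L}\le\mathrm{vol}(\mathcal X)\le1.
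$$

Call $\ell$ consecutive steps a *sweep* if they are background spikes at all pairs $(b,i)$ in lexicographic order.

**Lemma A.1.** *From any $x\in\mathcal X$, the next $\ell$ steps form a sweep with probability at least $n^{-3L}$. Given a sweep, the final state has a density $q(x,y)$ satisfying*

$$
\prod_b\Big(\min_i\frac{y_{bi}}{x_{bi}}\Big)^{R_b}\le q(x,y)\le n^{2L}.
$$

*Proof.* A prescribed background spike has probability $1/(|\mathcal B|R_b)\ge n^{-3}$, whatever the state. Given a sweep, the blocks move independently.

Consider one block with step sizes $\eta_1,\dots,\eta_I$. Set $S_j=\exp(-\eta_{j+1}-\dots-\eta_I)$, so that $S_I=1$. The final state is $y_i=S_0x_i+S_i-S_{i-1}$. On $0<S_0<\dots<S_{I-1}<1$, the vector $(S_0,\dots,S_{I-1})$ has density

$$
R^IS_0^R\Big/\prod_{j=0}^{I-1}S_j.
$$

This lies between $R^IS_0^{R-1}$ and $R^I$, because $R\ge I$.

The change of variables to $(S_0,y_1,\dots,y_{I-1})$ has Jacobian 1. Its range is given by $0<S_0<\omega$, where $\omega=\min_iy_i/x_i\le1$. Integrating out $S_0$ gives a density between $\omega^R$ and $R^I$. Multiplying over the blocks finishes the proof. ∎

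Fix $v\le F^*$, $H\ge0$ and $J\ge1$, and assume the following path condition.

**(P)** Every $x\in\bar{\mathcal X}$ with $-\infty<F(x)<v$ is joined to $\{F\ge v\}$ by a path of drop at most $H$ and length at most $J$.

Let $\mu_n(dx)=e^{n(F(x)-v)}dx$, let $\|\cdot\|$ be the norm of $L^2(\mu_n)$, and put $\mathsf Q=\mathsf P_n^\ell$. For bounded $h\ge0$, let $h_k$ be the density of $(h\mu_n)\mathsf Q^k$ with respect to $\mu_n$. By Lemma 3.4, $h_k$ is bounded. Expanding the square and using invariance gives

$$
\mathcal E:=\iint(h(x)-h_1(y))^2\,\mu_n(dx)\,\mathsf Q(x,dy)=\|h\|^2-\|h_1\|^2.\tag{8}
$$

The same identity for $\mathsf P_n$ shows that no single step increases the norm of a density.

**Lemma A.2.** *There is an absolute constant $C_1$ such that, under (P), every bounded $h\ge0$ with $\int h\,d\mu_n\le1$ satisfies*

$$
\|h_k\|^2\le e^{-k/\Lambda}\|h\|^2+n^{C_1L},\qquad\text{where }\Lambda=J^2n^{C_1L}e^{nH}.
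$$

*Proof.* Put $\tau=1/(4n^2)$. For $\xi\in\bar{\mathcal X}$, define three subsets of $\mathcal X$:

$$
\begin{aligned}
B(\xi)&=\{x\in\mathcal X:\|x-\xi\|_\infty\le2\tau\},\\
U(\xi)&=(1-\tau)\xi+\tau\mathcal X,\\
Y(\xi)&=\{(1-\tfrac1n)\xi+\tfrac1nu:\ u\in\mathcal X,\ u_{bi}\ge\tfrac1{2I_b}\text{ for all }b,i\}.
\end{aligned}
$$

Up to boundaries, the last two are copies of $\mathcal X$ scaled by $\tau$ and $1/(2n)$. Their volumes are therefore at least $n^{-O(L)}$. By (6), $nF\ge nF(\xi)-1$ on $U(\xi)$, so

$$
\mu_n(U(\xi))\ge n^{-O(L)}e^{n(F(\xi)-v)}.\tag{9}
$$

*Step 1: a local variance bound.* For $x\in B(\xi)$ and $y\in Y(\xi)$,

$$
y_{bi}\ge(1-\tfrac1n)\xi_{bi}+2\tau\ge(1-\tfrac1n)x_{bi}.
$$

Lemma A.1 gives $q(x,y)\ge(1-1/n)^{nL}\ge4^{-L}$. Hence, for every $x\in B(\xi)$, the measure $\mathsf Q(x,\cdot)$ dominates $n^{-O(L)}$ times the uniform distribution on $Y(\xi)$.

Insert this bound in (8). Let $a(\xi)$ be the $\mu_n$-mean of $h$ on $B(\xi)$. For each fixed $y$, replacing the constant $h_1(y)$ by $a(\xi)$ can only reduce the integral over $x\in B(\xi)$. Therefore

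$$
\int_{B(\xi)}(h-a(\xi))^2d\mu_n\le n^{O(L)}\mathcal E.\tag{10}
$$

*Step 2: comparison along a path.* Intersect $\bar{\mathcal X}$ with the $(4n^2)^\ell$ closed grid cubes of side $\tau$. Consider a resulting cell $\mathcal C$ that meets $\mathcal X$, and let $\xi_0$ maximize $F$ on it. Then

$$
\mathcal C\cap\mathcal X\subset B(\xi_0),\qquad\mu_n(\mathcal C)\le e^{n(F(\xi_0)-v)}.
$$

By (P), there are points $\xi_0,\dots,\xi_p$, with $p\le J/\tau+1$ and consecutive distances at most $\tau$, such that

$$
F(\xi_j)\ge F(\xi_0)-H\ \text{ for all }j,\qquad F(\xi_p)\ge\max\{v,F(\xi_0)\}.
$$

If $F(\xi_0)\ge v$, we take $p=0$. Write $a_j=a(\xi_j)$.

The set $U(\xi_j)$ lies in $B(\xi_j)\cap B(\xi_{j+1})$. Applying (10) to both balls gives $\mu_n(U(\xi_j))(a_j-a_{j+1})^2\le n^{O(L)}\mathcal E$. By (9) and the Cauchy–Schwarz inequality,

$$
\mu_n(\mathcal C)(a_0-a_p)^2\le J^2n^{O(L)}e^{nH}\mathcal E.
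$$

Also $0\le a_p\le1/\mu_n(U(\xi_p))$, so (9) gives $\mu_n(\mathcal C)a_p^2\le n^{O(L)}$.

*Step 3: contraction.* On $\mathcal C$, use $h^2\le3[(h-a_0)^2+(a_0-a_p)^2+a_p^2]$. Integrating and summing over the cells gives

$$
\|h\|^2\le\Lambda\mathcal E+n^{C_1L}
$$

for an absolute $C_1>0$. By (8),

$$
\|h_1\|^2\le(1-1/\Lambda)\|h\|^2+n^{C_1L}/\Lambda.
$$

Iterating this inequality proves the lemma. ∎

**Lemma A.3.** *There are absolute constants $C_2,C_3$ with the following property. Assume (P) and $T\ge J^2n^{C_2L}e^{nH}$. From any point of $\mathcal X$, take $T$ steps of $\mathsf P_n$ and then any fixed number of steps of $\mathsf P_{n+1}$, possibly zero. The final state $X$ satisfies*

$$
\Pr[F(X)\le v-\delta]\le n^{C_3L}e^{-n\delta/2}\qquad(0<\delta\le1).
$$

*Proof.* Consider the first $\lfloor T/(2\ell)\rfloor$ groups of $\ell$ steps. For $C_2$ large, Lemma A.1 shows that one of them is a sweep, except with probability $e^{-n}$. Condition on the index of the first sweep. The state after it has Lebesgue density at most $n^{2L}$, and at least $T/2$ steps of $\mathsf P_n$ remain.

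Discard the part of this law on which some coordinate is below $e^{-n}$. Its mass is at most $n^{2L}\ell e^{-n}$. On the rest we have $x\ge e^{-n}x^*$, so (6) gives $F\ge v-n^2$. The remaining measure is therefore $h\mu_n$ with

$$
\|h\|^2\le\sup h\le n^{2L}e^{n^3}.
$$

For $C_2$ large, Lemma A.2 reduces the squared norm to at most $W=1+n^{C_1L}$ by step $T$.

At that time, discard the part on $\{F<v-1\}$. This set has $\mu_n$-measure at most $e^{-n}$, so the discarded mass is at most $\sqrt W e^{-n/2}$ by Cauchy–Schwarz. Elsewhere $d\mu_n/d\mu_{n+1}=e^{v-F}\le e$. The density with respect to $\mu_{n+1}$ thus has squared $L^2(\mu_{n+1})$ norm at most $eW$. Steps of $\mathsf P_{n+1}$ preserve this bound.

By Cauchy–Schwarz again, the retained mass on $\{F\le v-\delta\}$ is at most $\sqrt{eW}\,e^{-n\delta/2}$. Add the discarded masses and average over the index of the first sweep. ∎

### A.5 Proof of Theorem 3.5

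Put $n=n_t-1$, so that $t<2^{n+1}$. If $n<L$, the claimed bound is at least 1 for $C\ge2$. Assume $n\ge L$.

Take $v=F^*-\delta/2$. By Lemma 3.3, condition (P) holds with $J=1$ and

$$
e^H=1+e^{-\delta/2}=2e^{-\delta/4}\cosh(\delta/4)\le2e^{-\delta/4+\delta^2/32}\le2e^{-\delta/6}.
$$

The schedule holds the value $n$ for $2^{n-1}$ steps, and uses $n+1$ from then until time $t$. If $2n^{C_2L}e^{-n\delta/6}\le1$, Lemma A.3 applies with $\delta/2$ in place of $\delta$ and gives

$$
\Pr[F(x(t))\le F^*-\delta]\le n^{C_3L}e^{-n\delta/4}.
$$

Otherwise $(2n^{C_2L})^{3/2}e^{-n\delta/4}>1$. In both cases the probability is at most $n^{O(L)}e^{-n\delta/4}$. Since $4\log2<3$, we have $e^{-n\delta/4}\le2t^{-\delta/3}$. This proves the bound.

For the almost sure claim, take $t=2^k$ and $\delta=C_4L\log(k+1)/k$, with $C_4$ a large absolute constant. For large $k$, the bound is at most $(k+1)^{-2}$, and the Borel–Cantelli lemma applies. Convergence to the set of maximizers follows from compactness and the continuity of $e^F$. ∎

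### A.6 Proof of Theorem 3.6

Call the steps with $n_t=n$ *stage $n$*. Their number lies between $A^n-A^{n-1}-1$ and $A^n$.

**Part (a).** Choose $H$ with $\Gamma(v)<H<\log A$, and $a>0$ with $\log(1+e^{-a})\le H$. We check that (P) holds for some $J$.

If $F(x)<F^*-a$, use the segment of Lemma 3.3. Every point $x$ of the compact set $\{F\ge F^*-a\}$ has a path to $\{F\ge v\}$ with drop below $H$. The path lies in the relatively open set $\{F>F(x)-H\}$, so it may be taken polygonal. Prefixing a short segment gives such a path for every point near $x$. A finite subcover then bounds the lengths uniformly.

Since $e^H<A$, Lemma A.3 applies to every sufficiently late stage. Substituting $n=n_t-1=\log_At+O(1)$ proves (a).

**Part (b).** Choose $\epsilon>0$ and a point $x^0$, with $F_0=F(x^0)$ finite, such that every path from $x^0$ to $\{F\ge v\}$ has drop above $H=\log A+3\epsilon$.

Let $\mathcal W$ be the component of $\{F>F_0-H\}$ that contains $x^0$. It is relatively open and path connected, so $F<v$ on it. On its relative boundary, $F=F_0-H<v$. By compactness, $\sup_{\mathcal W}F<v$. We show that, with positive probability, the chain eventually stays in $\mathcal W$.

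*Step 1: exits.* Let $\mathcal Z=\{F\le F_0-H+\epsilon\}$. Given $(b,i)$, an update follows a curve of speed at most 1 for an exponential time. At the curve's first exit from $\mathcal W$, if there is one, $F=F_0-H$. By uniform continuity of $e^F$, the curve then stays in $\mathcal Z$ for some time $s_0>0$ that does not depend on the curve.

Given that the update lasts until this exit, it stops within a further time $s_0$ with probability $1-e^{-R_bs_0}$. For large $n$ this is at least $1/2$. Hence

$$
\mathsf P_n(x,\mathcal W^c)\le2\,\mathsf P_n(x,\mathcal Z)\qquad(x\in\mathcal W\cap\mathcal X).\tag{11}
$$

*Step 2: a dominating measure.* By Lemma 3.4, the measure

$$
\tilde\mu_n(dx)=\exp\big(\epsilon n-2\sqrt n+n(F(x)-F_0)\big)\,dx
$$

is invariant during stage $n$. Let $\nu$ be the uniform distribution on a compact ball inside $\mathcal W\cap\mathcal X\cap\{F>F_0-\epsilon/2\}$. For all large $n_0$, we have $\nu\le\tilde\mu_{n_0}$.

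Start stage $n_0$ with law $\nu$. Kill the chain when it leaves $\mathcal W$. Also kill it at the end of stage $n$ if $F<F_0-\epsilon+n^{-1/2}$. On the states that survive this second test,

$$
\frac{d\tilde\mu_{n+1}}{d\tilde\mu_n}\ge\exp\big(n^{-1/2}-2(\sqrt{n+1}-\sqrt n)\big)\ge1.
$$

By induction, the law of the killed chain is at most $\tilde\mu_n$ throughout stage $n$.

*Step 3: survival.* By (11), each step of stage $n$ loses mass at most $2\tilde\mu_n(\mathcal Z)\le2A^{-n}e^{-\epsilon n}$. The test at the end of the stage loses at most

$$
\tilde\mu_n\{F<F_0-\epsilon+n^{-1/2}\}\le e^{-\sqrt n}.
$$

The total loss is at most $\sum_{n\ge n_0}(2e^{-\epsilon n}+e^{-\sqrt n})$, which is below 1 for large $n_0$.

Finally, apply Lemma A.1 to the last $\ell$ steps of stage $n_0-1$. It shows that the actual law at the start of stage $n_0$ dominates a positive multiple of $\nu$. This proves (b).

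**Part (c).** For $A=2$, use Theorem 3.5. For $A>2$, use (a) and Lemma 3.3. For $A<2$, Proposition 4.1 gives a corpus with $\Gamma(F^*)>\log A$, and (b) applies. ∎

### A.7 Proof of Theorem 3.7

Here $c$ and $C$ denote positive constants that may depend on the problem and on $\rho$. Write $\mathbb E_t$ for expectation given the history up to $x(t)$.

*Step 1: a drift inequality.* Let $\chi$ be smooth and nondecreasing, with $\chi(u)=u$ for $u\le1$ and $\chi$ constant for $u\ge2$. Put $f=\chi(F^*-F)$. The function $F$ is analytic near every point of $\bar{\mathcal X}$ where it is finite, and it tends to $-\infty$ at the others. Hence $f$ has bounded first and second derivatives on $\bar{\mathcal X}$. Where $F$ is finite, define

$$
G(x)=\sum_{b,i}x_{bi}\big(\partial F/\partial x_{bi}-\bar g_b\big)^2.
$$

Under the substitution $x_{bi}=y_{bi}^2$, the squared norm of the gradient of $F$ on the product of unit spheres is $4G$.

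We use the inequality of Łojasiewicz (1963). If $\phi$ is real analytic near $y_0$, there are $c>0$ and $\vartheta\in[1/2,1)$ such that $\|\nabla\phi\|\ge c|\phi-\phi(y_0)|^\vartheta$ near $y_0$. Apply it in analytic charts of the spheres at each global maximizer, and take a finite subcover. This gives $\delta_0\in(0,1]$ and $p\in(1,2)$ such that

$$
G\ge cf^p\quad\text{on }\{f<\delta_0\}.\tag{12}
$$

For $t\ge T$, the increment has conditional second moment at most $Ct^{-2\rho}$. Taylor's formula and (5) give

$$
\mathbb E_tf(x(t+1))\le f(x(t))-ct^{-\rho}G(x(t))+Ct^{-2\rho}\quad\text{if }f(x(t))<\delta_0.\tag{13}
$$

*Step 2: staying near the optimum.* Let $\zeta$ be the first $t\ge T$ with $f(x(t))\ge\delta_0$, and let $\Omega_T=\{\zeta=\infty\}$. By Theorem 3.5,

$$
\Pr[f(x(T))\ge\delta_0/3]\le CT^{-\delta_0/10}.
$$

By (13), the process $f(x(t\wedge\zeta))-f(x(T))$ is at most $CT^{1-2\rho}$ plus a centered martingale whose variance is at most $CT^{1-2\rho}$. Doob's maximal inequality gives

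$$
\Pr(\Omega_T^c)\le CT^{-\delta_0/10}+CT^{1-2\rho}.
$$

*Step 3: the rate.* Put $a_t=\mathbb E[f(x(t))\mathbb I(t<\zeta)]$ and $b_t=\mathbb E[G(x(t))\mathbb I(t<\zeta)]$. By (12), (13) and Jensen's inequality,

$$
a_{t+1}\le a_t-ct^{-\rho}b_t+Ct^{-2\rho},\qquad b_t\ge c\,a_t^p.\tag{14}
$$

Choose $s>1-\rho$ with $sp<\rho$ and $\rho+s(p-1)<1$. This is possible because the last two inequalities hold strictly at $s=1-\rho$.

Let $t$ be large. If $a_t\ge t^{-s}$, then (14) gives $a_{t+1}\le(1-ct^{-\rho-s(p-1)})a_t$, and hence $(t+1)^sa_{t+1}\le t^sa_t$. If $a_t<t^{-s}$, it gives $(t+1)^sa_{t+1}\le2$. Thus $a_t=O(t^{-s})$, which proves the stated rate.

*Step 4: convergence of the iterates.* Summing (14) over $k\le t<2k$ gives $\sum t^{-\rho}b_t=O(k^{-s}+k^{1-2\rho})$. By Cauchy–Schwarz,

$$
\sum_{k\le t<2k}t^{-\rho}\sqrt{b_t}=O\big((k^{1-\rho-s}+k^{2-3\rho})^{1/2}\big).
$$

Both exponents are negative, so the right side is summable over $k=2^jT$. Hence $\sum_tt^{-\rho}\sqrt{G(x(t))}<\infty$ almost surely on $\Omega_T$.

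By (5), the conditional mean increment has norm at most $Ct^{-\rho}\sqrt{G(x(t))}+Ct^{-2\rho}$. These means are therefore absolutely summable on $\Omega_T$. The centered increments sum to an $L^2$-bounded martingale, which converges. So $x(t)$ converges almost surely on $\Omega_T$. Since $a_t\to0$, Fatou's lemma shows that $f$ vanishes at the limit. Removing a null set from $\Omega_T$ completes the proof. ∎

### A.8 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** The objective satisfies

$$
NF=N_1\log p(1|1)+N_2\log p(2|2)+\log\theta_{11}+\log\theta_{21}.
$$

Let $\psi(k)=\max_{0<y<1}[k\log(1-y)+\log y]$. This function is strictly decreasing. Taking $y=1/(k+1)$ shows that $\psi(k)\ge-1-\log(k+1)$.

On the half $\{\phi_{11}\ge\phi_{21}\}$, we have $p(1|1)\le\phi_{11}$ and $p(2|2)\le1-y$, where $y=\theta_{21}\phi_{11}$. Hence

$$
NF\le N_2\log(1-y)+\log y\le\psi(N_2).
$$

Equality holds when $\Phi$ is the identity, $\theta_{11}=1$ and $\theta_{21}=1/(N_2+1)$. Exchanging both the words and the documents shows that the maximum of $NF$ on the other half is $\psi(N_1)<\psi(N_2)$.

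A path from a maximizer of the second half to a global maximizer must cross $\{\phi_{11}=\phi_{21}\}$. There the two documents have the same word distribution, so $F\le-\mathrm{Ent}(N_1/N)$. Therefore

$$
\Gamma(F^*)\ge\mathrm{Ent}(N_1/N)+\psi(N_1)/N\to\log2.
$$

Lemma 3.3 gives the matching upper bound. ∎

**Proposition 4.2.** Condition on the word sequence $(w_t)$. Consider the *forced* trajectory of (3), in which the topic is $z_t=w_t$ at every step.

Whenever one of $M^\alpha_{11},M^\alpha_{22},M^\beta_{11},M^\beta_{21}$ is updated, its increment is $\eta_t(ae^{-M}-c)$ with $a\in[1/3,4/3]$ and $c\in[5/6,1]$. The increment is at least $-1$, and it is nonnegative when $M\le-\log3$. These weights are thus bounded below, and so their increments are bounded. The increment is negative when $M\ge\log2$, so the weights are also bounded above.

For $w\ne z$,

$$
M^\alpha_{zw}(t)=M^\alpha_{zw}(1)-\sum_{s<t}\eta_s\mathbb I(w_s=z).
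$$

Since $\sum_s\eta_s^2<\infty$, the centered sum converges almost surely. Hence $M^\alpha_{zw}(t)\le-c't^{1-\rho}$ for some $c'>0$ and all large $t$.

Along the forced trajectory, the probability $\epsilon_t$ of drawing $z_t\ne w_t$ is therefore below 1 and is $O(e^{-c't^{1-\rho}})$. The algorithm follows this trajectory forever with conditional probability $\prod_t(1-\epsilon_t)>0$. On that event, the normalized matrix $\Phi$ tends to the identity.

It remains to show that no point with $\Phi$ equal to the identity is a local maximizer. Omitting the document index,

$$
F=\tfrac23\log p(1)+\tfrac13\log p(2)+\tfrac13(\log\theta_1+\log\theta_2).
$$

At the identity this equals $\log\theta_1+\frac23\log\theta_2$, so a local maximizer would need $\theta_1=3/5$. Then $p(1)=3/5<2/3$, and a small increase of $\phi_{21}$ raises $F$. ∎
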